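# An exponential branch and bound lower bound for all compact price-independent 0–1 models of water distribution networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hooda, Mahajan and Damani tightened three parts of an Integer Linear Program (ILP) for the design of branched water networks, and observed much smaller branch and bound trees. We prove a limit on every such series of improvements. We construct a gravity-fed network of $N$ nodes, made of independent zones, whose least cost design can be found in polynomial time for any pipe prices. Each zone has a model of polynomial size that is always solved by a tree of polynomial size. The whole network has no such model. Consider any mixed 0–1 linear model of polynomial size, with arbitrary auxiliary variables, whose constraints do not depend on the pipe prices. For some list of prices, proving exact optimality by branching on its binary variables takes $2^{\Omega(N^{1/4}/\log^2 N)}$ leaves. Up to logarithmic factors in the exponent, this bound is attained by writing the zone models side by side.

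**Keywords.** Water Distribution; Integer Linear Program; Branch and Bound; Extended Formulation; Lower Bound.

## 1. Introduction

A rural drinking water scheme is usually laid out as a tree. A primary network carries water from the source to storage tanks, and secondary networks carry it from the tanks to villages. When the flows are known and a link may be split among several diameters, the pipes can be chosen by a Linear Program (LP) [1]. Choosing the tanks at the same time leads to an ILP [2].

Hooda, Mahajan and Damani [3] improved this ILP in three steps, which concern headloss, tank cost and tank configuration. On their 150-node network, the size of the branch and bound tree fell from 22401 to 8. They proved that two of the new blocks of constraints are tight. The model as a whole is not, and they suggest improving it further. We ask whether any further series of models can guarantee small trees.

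Exponential trees have been known since Jeroslow [4]. They occur even with general disjunctions [5, 6], and even for lot-sizing, which is solvable in polynomial time [7]. Disjoint copies of a small instance are a standard source of examples [8, 9]. All these bounds concern a given formulation, and new binary variables can shrink a tree considerably [10]. They therefore do not limit what remodelling can achieve.

Bounds on extended formulations [11–13] cover all models, but only when no branching is allowed. Their mixed-integer version [14] bounds the number of integer variables, and a model with many integer variables may still have small trees.

In the present work we bound the model and the tree together. For each $k\ge256$ we construct a network with $k$ zones and $N=\Theta(k^4)$ nodes. Every mixed 0–1 linear model of size $S$, with constraints independent of the pipe prices, has a price list for which branching on its binary variables needs $T$ leaves to prove optimality, where

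$$\log(2T)\,\log(2S+1)>\frac{k}{64\log k}-2. \tag{1}$$

Logarithms are to base 2. The objective is the capital cost used in [3], with one price per diameter for the entire network. In contrast, each zone alone has a model for which $S$ and $T$ are both polynomial in $k$. Thus good models of independent parts need not yield a good model of the whole, even with new variables that describe many parts at once.

The idea is as follows. A price list and a design each encode one binary string per zone. For certain pairs, the design is optimal exactly when the two strings differ in every zone. A small tree would give a simple rule for deciding this, and we show that no such rule exists.

Several tools are borrowed. The passage from trees to decision lists is due to Blum [15]. Impagliazzo and Williams [16] proved a lower bound for comparing many pairs of strings, and Göös, Kamath, Pitassi and Watson [17] proved a lifting theorem for decision lists. Their bounds do not apply directly, because our designs also reveal where the strings first differ. To handle this we use the decomposition of [18], the removal of exceptional rows and columns from [19], and, as in [20], the spread lemma [21, 22].

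Section 2 defines the problem and the class of models. Section 3 constructs the network, and section 4 gives the model for one zone. Section 5 describes the hard price lists, and section 6 contains the combinatorial argument. Section 7 combines the results, and section 8 discusses their limits.

## 2. The design problem

### 2.1 Problem formulation

We use the problem of [3] without pumps or valves, and with the same cost $B$ for every tank.

**Inputs**

- Network: a tree rooted at a source of given head.
- Node $n$: elevation $E_n$, minimum pressure $PR_n$ and a positive demand.
- Link $i$: length $L_i$.
- Commercial pipes: diameters $D_j$ and a *price list* of positive unit costs $C_j$, for $j=1,\dots,NP$.

**Outputs**

- A partition of the links into primary and secondary. Links leaving the source are primary, and so is every link upstream of a primary link.
- A tank of height $t_n\in[0,T_{max}]$ at the end of each primary link. At other nodes $t_n=0$.
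- Lengths $l_{ij}\ge0$ of diameter $j$ on link $i$, with $\sum_j l_{ij}=L_i$.

**Objective**

- Minimize $\sum_{i,j}C_jl_{ij}$ plus $B$ times the number of tanks. We call the minimum $\mathrm{OPT}(C)$.

**Constraints**

- The head $h_n$ at node $n$ is the starting head of its incoming link minus the headloss of that link.
- A secondary link leaving a node $n$ with a tank starts at head $E_n+t_n$. Any other link leaving $n$ starts at $h_n$.
- Every node satisfies $h_n\ge E_n+t_n+PR_n$.

A feasible output is a *design*. Headloss follows the Hazen–Williams equation. We take a common roughness and $D_j^{4.87}$ proportional to $j$. The headloss of a primary link is then $\sum_j l_{ij}F_i/j$, where the *load* $F_i$ is proportional to the flow raised to the power 1.852. We choose the primary and secondary supply hours so that $(PH/SH)^{1.852}=4$. A secondary link then has load $4F_i$.

### 2.2 Models and trees

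Fix all inputs except the price list. A *model* is a system of linear equations and inequalities in variables $\xi$, some of them binary, together with an affine objective for each price list. The system does not depend on the prices. We require that each design $\delta$ has a feasible point $\xi(\delta)$ whose objective value equals the cost of $\delta$ for every price list.

The *size* $S$ is the number of inequalities, including bounds, plus the number of binary variables. Models 1–4 of [3] are models in this sense, and their size is polynomial in the numbers of nodes and diameters.

A *tree* for the price list $C$ branches by fixing a binary variable to 0 or 1. At each leaf, the LP relaxation must be infeasible or have value at least $\mathrm{OPT}(C)$. The tree may be chosen with full knowledge of $C$, so a lower bound covers every rule for selecting variables and nodes.

A pool of valid cuts fixed before the prices are known can be counted among the inequalities. In a bounded model, a split disjunction fixed in advance can be represented by one more binary variable and a constant number of inequalities. In particular, an integer variable with $v$ values adds $O(v)$ to the size.

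## 3. The network

### 3.1 Construction

Let $k\ge256$, $q=96k$ and $G=kq$. The source feeds $k$ *zones*. A zone consists of a *trunk* link from the source to a *hub*, and $G$ paths leaving the hub, called *legs*. A leg consists of a *gate* link followed by $k$ *tail* links. The number of nodes is

$$N=1+k\bigl(1+G(k+1)\bigr)=\Theta(k^4).$$

**Parameters**

- Put $a=N^3$, $NP=a+1$ and $B=8N^2$. The source head is $a+1$.
- The tail links of the network receive distinct even labels in $[2,2N]$, decreasing along each leg.
- The gates receive distinct integer labels in $(3N,4N]$.
- For a leg with gate label $c$ and tail labels $b_1,\dots,b_k$, put
$$\beta=\sum_{e=1}^k2^{-e}b_e,\qquad L=\frac{B+\beta}{c+1}.$$
Since $1\le\beta<2N$, we have $B>\beta c$, and hence $L>\beta\ge1$.
- $T_{max}$ is the source head minus the lowest elevation, so it never restricts a design.

Table 1 gives the remaining data.

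**Table 1.** Links and their end nodes.

| Link | Length | Primary load | Elevation of end node | Minimum pressure |
|---|---|---|---|---|
| Trunk | $G$ | $a(a+1)/G$ | $0$ | $0$ |
| Gate | $L$ | $c(c+\frac12)$ | $-2cL-2B$ | $2B$ |
| Tail link $e$ | $2^{-e}$ | $b_e(b_e+1)/4$ | $-L(c+\frac12)-\beta-2B$ | $0$ |

Loads decrease along each leg. The trunk load exceeds $G^2$ times any gate load, so the trunk flow exceeds the sum of the gate flows. Hence these loads arise from positive demands.

A trunk loses at least $a$ units of head. The head $h$ at a hub therefore lies in $[0,1]$ in every design.

### 3.2 Optimal designs at the base prices

The *base prices* are $C_j=j$. Given the hub head $h$, we single out two ways of building a leg.

- *Off.* The leg has no tank. The gate has length $h$ of diameter $2c$ and length $L-h$ of diameter $2c+1$. The tail has diameter 1 throughout.
- *On.* The leg has one tank, at the end of the gate. The gate has diameter $c$ throughout. Tail link $e$ has a fraction $y_e\in[0,1]$ of diameter $b_e$ and the rest of diameter $b_e+1$, where

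$$\sum_{e=1}^k2^{-e}y_e=h. \tag{2}$$

**Proposition 1** *At the base prices, every leg of an optimal design is off or on. Conversely, any choice of hub heads in $[0,1]$, with each leg off or on, extends to an optimal design.*

*Proof* We use the following facts about $j+F/j$ over positive integers $j$. If $F=b(b+1)$, its minimum is $2b+1$, attained exactly at $b$ and $b+1$. If $F=c(c+\frac12)$, its minimum is $2c+\frac12$, attained only at $c$.

Let $\rho=1-2^{-k}$ be the length of a tail, and put $K=L(2c+1)+\rho$. We show that a leg costs at least $K-h$, with equality exactly when it is off or on.

*No tank.* The gate has load $2c(2c+1)$, so its cost plus its headloss is at least $L(4c+1)$. It starts at head at most $h$ and must end at head at least $-2cL$. Its cost is therefore at least $L(2c+1)-h$. The tail costs at least $\rho$. Equality in both bounds forces the off pipes.

These pipes are feasible when the hub tank has height $h$. The gate ends at head $-2cL$, and the tail loses less than $2N(2N+1)\le B$. This suffices because $L(c-\frac12)<B+\beta$.

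*One tank.* Pipe cost plus headloss is at least $L(2c+\frac12)$ on the gate and $2\beta+\rho$ on the tail. The tank level is at least $2B$ below the head at its node. The total headloss is therefore at most $h+L(c+\frac12)+\beta$. So the leg costs at least

$$B+Lc+\beta+\rho-h=K-h.$$

Equality forces diameter $c$ on the gate, diameters $b_e$ and $b_e+1$ on tail link $e$, and tail headloss $h+\beta$. Tail link $e$ then loses $2^{-e}(b_e+y_e)$, which gives (2). These pipes are feasible with tank height $h+L(c-\frac12)$.

*Two or more tanks.* The cost is at least $2B+L+\rho$. Since $L>\beta$, this exceeds $2(B+\beta)-L+\rho=K$.

On the trunk, cost plus $G$ times headloss is at least $G(2a+1)$. The headloss is $a+1-h$, so the trunk costs at least $G(a+h)$. Diameters $a$ and $a+1$ attain this for every $h\in[0,1]$. When we add the bounds for the trunk and its $G$ legs, $h$ cancels. Both statements follow. □

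## 4. A model for one zone

**Proposition 2** *Each zone has a model of size $k^{O(1)}$ with a tree of $k^{O(1)}$ leaves for every price list. For rational prices, an optimal design can be found in polynomial time.*

*Proof* Raising a tank to its highest permitted level preserves feasibility and cost, so we assume that all tanks are raised. Given $h$, the legs are then independent. The *state* $\sigma\in\{0,\dots,k+1\}$ of a leg is its number of tanks.

Let $\varphi_{g\sigma}(h)$ be the least cost of leg $g$ in state $\sigma$, or $\infty$ if that state is infeasible. Let $\varphi_0(h)$ be the least cost of a trunk that delivers head $h$. Let $\Delta$ be a common denominator of all elevations and all numbers $L_iF_i/j$. It is independent of the prices, and we can take $\log\Delta=k^{O(1)}$.

**Claim 2.1** *These functions are convex and piecewise linear. They have $k^{O(1)}$ breakpoints, counting the ends of their domains, and every breakpoint is a multiple of $1/\Delta$.*

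*Proof* Build the epigraph of cost against available head, starting at the end of the leg. Adding link $i$ takes a Minkowski sum with the convex hull of the $NP$ points $(L_iF/j,\,L_iC_j)$, where $F$ is its load in the given state. This adds at most $NP$ vertices, and every new vertex is a sum of vertices. A pressure requirement cuts the epigraph by a vertical line at a multiple of $1/\Delta$. A tank that feeds a secondary link translates it horizontally by $PR_n$. The trunk involves a single polygon. □

Choose the least $r$ with $2^r\ge\Delta$. The model is as follows.

- It has binary variables $u_1,\dots,u_r$ and a continuous variable $u_0\in[0,1]$. They define $h$ by $\Delta h=u_0+\sum_{t=1}^r2^{t-1}u_t$.
- It has the trunk lengths, with their length and headloss equations.
- For each leg and state, let $P_{g\sigma}$ be the polytope of vectors $u\in[0,1]^{r+1}$ with $h\le1$, together with leg pipe lengths feasible in that state. For each leg, the model contains Balas's convex hull formulation [23] of $\bigcup_\sigma P_{g\sigma}$, with one binary indicator per state.

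The size is $k^{O(1)}$, and the integer points describe exactly the designs with raised tanks.

Given prices, branch on $u_r,u_{r-1},\dots$ in this order. Each node confines $h$ to a closed subinterval of $[0,1]$, possibly empty. Stop when its interior contains no breakpoint. By Claim 2.1 this happens by depth $r$. A breakpoint is interior to at most one interval at each depth, so there are $k^{O(1)}$ leaves.

Consider a feasible leaf with interval $[h',h'']$. Each $\varphi_{g\sigma}$ is either affine on this interval or infinite on $[h',h'')$. State 0 is always feasible. Hence $\psi_g=\min_\sigma\varphi_{g\sigma}$ is finite and concave on the interval, and lies on or above its chord.

An LP solution gives, for each leg, a convex combination of points of the polytopes $P_{g\sigma}$. The fixed variables are at their bounds, so all these points share the fixed values and have heads in $[h',h'']$. The LP cost of the leg is thus at least the value of the chord at $h$. The sum of the chords and $\varphi_0$ is affine, and at both ends it is the cost of a design. So the LP value is at least the optimum.

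By the same concavity, $\varphi_0+\sum_g\psi_g$ has a minimum at 0, at 1 or at a breakpoint. These points can be listed and evaluated in polynomial time. □

## 5. Hard price lists

Write $[k]=\{1,\dots,k\}$, and let $\Pi=[k]\times[k]$. A *position* $\pi=(i,\ell)\in\Pi$ consists of a zone $i$ and a *level* $\ell$. Assign $q$ legs of each zone to each level, so that the legs are indexed by $\Pi\times[q]$. We view $\lambda\in\{0,1\}^\Pi$ as $k$ strings $\lambda_1,\dots,\lambda_k$, one per zone.

- A *row* is a pair $(\lambda,p)\in\{0,1\}^\Pi\times[q]^\Pi$. Thus $p$ selects one leg at each position.
- A *column* is a pair $(\eta,x)\in\{0,1\}^\Pi\times\{0,1\}^{\Pi\times[q]}$.
- The vector $x[p]\in\{0,1\}^\Pi$ has entries $x_{\pi,p_\pi}$.
- The vector $z(\lambda,\eta)\in\{0,1\}^\Pi$ has a 1 at $(i,\ell)$ exactly when $\ell$ is the first level at which $\lambda_i$ and $\eta_i$ differ.
- A row and a column are *aligned* if $x[p]=z(\lambda,\eta)$.
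- The *type* of $(\lambda,\eta)$, and of any row and column with these strings, is *separated* if $\lambda_i\ne\eta_i$ for all $i$. Otherwise it is *colliding*.

Each column defines a design $\delta(\eta,x)$ by Proposition 1. Hub $i$ has head $\sum_e2^{-e}\eta_{ie}$. A leg $g$ of zone $i$ is off if $x_g=0$, and is on with $y=\eta_i$ if $x_g=1$.

**Proposition 3** *Each row has a price list, positive, increasing in the diameter and of polynomial encoding length, with the following property. For every column aligned with the row, $\delta(\eta,x)$ is optimal if and only if the pair is separated.*

*Proof* Consider any design that is optimal at the base prices. Put $x_g=1$ if leg $g$ is on. Put $x_g=0$ and $y_g=0$ if it is off. The diameters $c$ and $b_e$ of this leg occur on no other link, and their total lengths in the network are $Lx_g$ and $2^{-e}y_{ge}$. So any linear function of $(x,y)$ is a linear function of the total lengths.

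Fix a zone $i$. For each level $\ell$, let $g(\ell)$ be the leg selected by $p$, and let

$$v^\ell=(\lambda_{i1},\dots,\lambda_{i,\ell-1},1-\lambda_{i\ell}).$$

Define

$$\Phi_i=\sum_{\ell=1}^k\Bigl(-x_{g(\ell)}+2^k\sum_{e\le\ell}\bigl|y_{g(\ell),e}-v^\ell_e\,x_{g(\ell)}\bigr|\Bigr). \tag{3}$$

This function is linear, because $0\le y_{ge}\le x_g$.

**Claim 3.1** $\Phi_i\ge-1$.

*Proof* Every term of the outer sum is at least $-1$. Put $m_\ell=\sum_{e\le\ell}2^{-e}v_e^\ell$. If term $\ell$ is negative, the leg is on and the inner sum is less than $2^{-k}$. By (2), the hub head is then at distance less than $2^{-k-1}$ from

$$J_\ell=[\,m_\ell,\ m_\ell+2^{-\ell}-2^{-k}\,].$$

No $v^\ell$ is a prefix of another, so the intervals $[m_\ell,m_\ell+2^{-\ell})$ are disjoint. Hence the $J_\ell$ are at least $2^{-k}$ apart, and at most one term is negative. □

For an aligned column, (3) gives $\Phi_i=-1$ if $\lambda_i\ne\eta_i$, and $\Phi_i=0$ otherwise. Every row has an aligned separated column. So the minimum of $\sum_i\Phi_i$ over the base-optimal designs is $-k$, and an aligned column attains it exactly when the pair is separated.

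Let $w_j$ be the coefficient of the total length of diameter $j$ in $\sum_i\Phi_i$, and put $C_j=j+\varepsilon w_j$. The designs form a finite union of rational polytopes. For small $\varepsilon>0$, the optimal designs are therefore the base-optimal designs that minimize $\sum_i\Phi_i$. The vertices and $w$ have polynomial encoding length, so we can take $\log(1/\varepsilon)=k^{O(1)}$. We also take $\varepsilon|w_j|<\frac12$ for all $j$, which keeps the prices positive and increasing. □

## 6. Rectangle lists

A *rectangle* is the product of a set of rows and a set of columns. A *rectangle list* is a sequence of rectangles, each labelled with a type, such that every aligned pair lies in some rectangle and the first one containing it has the correct label.

### 6.1 From trees to lists

**Proposition 4** *Suppose a model of size $S$ has a tree with at most $T$ leaves for each price list of Proposition 3. Then there is a rectangle list of length at most $2(2S+1)^{2\log(2T)}$.*

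*Proof* A design $\delta$ has $S$ Boolean features: the value of each binary variable at $\xi(\delta)$, and whether each inequality is tight there. A *test* is a conjunction of at most $\log(2T)$ features or negated features. There are at most $A=(2S+1)^{\log(2T)}$ tests.

Fix a row and its tree. Order the leaves depth first, always visiting first a child with no more leaves than its sibling. For a leaf $v$, let $\gamma_v$ be the conjunction of those branching conditions on its path that lead to a first child. There are at most $\log T$ of them.

The leaf containing $\xi(\delta)$ is the first $v$ for which $\delta$ satisfies $\gamma_v$. Indeed, the path to any earlier leaf takes a first child at a node where $\delta$ takes the second.

We replace each leaf by a sequence of labelled tests. If $v$ contains no optimal design, we use $\gamma_v$, labelled non-optimal. Otherwise, let $Q_v$ be the set of inequalities that are tight at all optimal designs in $v$. For each member of $Q_v$, we use the test "$\gamma_v$ holds and this inequality is slack", labelled non-optimal. These are followed by $\gamma_v$, labelled optimal.

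Only the last label needs justification. Average finitely many points $\xi(\delta')$ of optimal designs in $v$ to get a point $\xi^*$ at which all inequalities outside $Q_v$ are slack. Suppose that $\xi(\delta)$ lies in $v$ and is tight on $Q_v$. Then $\xi^*+\varepsilon(\xi^*-\xi(\delta))$ is feasible for the LP of $v$ when $\varepsilon>0$ is small. Its value is at least $\mathrm{OPT}(C)$, so $\delta$ costs at most $\mathrm{OPT}(C)$.

Delete repeated tests, leaving at most $A$ for each row. Now take any index, test and label. Form the rectangle whose rows have that test and label at that index, and whose columns have designs satisfying the test. Order these at most $2A^2$ rectangles by index. By Proposition 3, reading optimal as separated and non-optimal as colliding gives a rectangle list. □

### 6.2 Rectangle lists are long

Put

$$d=\Bigl\lfloor\frac{k}{32\log k}\Bigr\rfloor,\qquad \theta=2^{-k/4},\qquad M=(2k^2q+1)^d.$$

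Since $k\ge256$, we have $M\le k^{4d}\le2^{k/8}$, and so

$$M\theta\le2^{-k/8}\le2^{-2d-2}. \tag{4}$$

The *measure* of a set of rows or columns is its fraction of all rows or all columns.

Let $I\subseteq\Pi$ and $\alpha\in[q]^I$. A nonempty family $\mathcal F\subseteq[q]^\Pi$ is *spread with core* $(I,\alpha)$ if two conditions hold. First, all its members equal $\alpha$ on $I$. Second, for each $J\subseteq\Pi\setminus I$, at most $(2/q)^{|J|}|\mathcal F|$ members take any prescribed values on $J$.

We use the following form of the spread lemma [22, Theorem 3 and Lemma 10].

> Let $\mathcal H$ be a nonempty family of sets of size $m\ge2$ such that every set $Z$ is contained in at most $\kappa^{-|Z|}|\mathcal H|$ members. Let $0<\theta<1$. Select each element independently with a common probability of at least $48\kappa^{-1}\log(m/\theta)$. Then the selected set contains a member of $\mathcal H$ with probability more than $1-\theta$.

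**Proposition 5** *Every rectangle list has length more than $2^{d-2}$.*

We first prove two claims.

**Claim 5.1** *Let $\mathcal F$ be spread with core $(I,\alpha)$, where $|I|\le d$, and let $z\in\{0,1\}^\Pi$. For all but a fraction $\theta$ of the vectors $x$, some $p\in\mathcal F$ has $x[p]=z$ outside $I$.*

*Proof* Apply the spread lemma to the sets $\{(\pi,p_\pi):\pi\notin I\}$, with $\kappa=q/2$. Select $(\pi,j)$ when $x_{\pi,j}=z_\pi$. For uniform $x$, these events are independent and have probability $\frac12$. This is enough, since

$$\frac{96}{q}\log\frac{k^2}{\theta}=\frac{2\log k}{k}+\frac14\le\frac12.\qquad\square$$

**Claim 5.2** *From any rectangle $X\times Y$ we can discard rows and columns, each of measure at most $2^{1-d}$, so that the following holds. If an aligned pair remains, then $X\times Y$ contains aligned pairs of both types.*

*Proof* We discard in three steps, and then construct the two pairs.

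*Step 1: decomposing the rows.* For each $\lambda$, start with $X'=\{p:(\lambda,p)\in X\}$. While $|X'|>2^{-d}q^{|\Pi|}$, choose $(I,\alpha)$ with $I$ maximal such that at least $(2/q)^{|I|}|X'|$ members equal $\alpha$ on $I$. The empty set qualifies, so such a choice exists. Remove these members from $X'$ and call them a *piece* of $\lambda$.

By maximality, the piece is spread with core $(I,\alpha)$. Its size is more than $(2/q)^{|I|}2^{-d}q^{|\Pi|}$ and at most $q^{|\Pi|-|I|}$, so $|I|<d$. Discard the rows that belong to no piece. Their measure is at most $2^{-d}$.

A *pattern* is a triple $\tau=(I,\alpha,s)$ with $|I|\le d$, $\alpha\in[q]^I$ and $s\in\{0,1\}^I$. There are at most $M$ patterns. Let $\Lambda_\tau$ be the set of $\lambda$ that have a piece with core $(I,\alpha)$.

*Step 2: cleaning the columns.* Consider each pattern $\tau$, each $\eta$ and each type. Suppose some $\lambda\in\Lambda_\tau$ satisfies $z(\lambda,\eta)_I=s$ and gives $(\lambda,\eta)$ that type. Fix one such $\lambda$, and one piece of it with core $(I,\alpha)$. Discard each column $(\eta,x)$ for which no $p$ in this piece has $x[p]=z(\lambda,\eta)$ outside $I$. By Claim 5.1, the total measure discarded is at most $2M\theta$.

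Let $H_\tau$ be the set of $\eta$ for which some column $(\eta,x)\in Y$ survives this step and has $x_{\pi,\alpha_\pi}=s_\pi$ for all $\pi\in I$. Then:

> (∗) If $(\lambda,\eta)\in\Lambda_\tau\times H_\tau$ and $z(\lambda,\eta)_I=s$, then $X\times Y$ contains an aligned pair of the same type as $(\lambda,\eta)$.

To see this, take the column that places $\eta$ in $H_\tau$. Take the string and the piece fixed in step 2 for $\tau$, $\eta$ and this type. Some member of the piece gives alignment outside $I$, because the column survived. On $I$, both vectors equal $s$.

*Step 3: removing thin fibres.* For $V\subseteq\Pi$, the *$V$-fibre* of $\lambda$ in $\Lambda_\tau$ consists of the members of $\Lambda_\tau$ that agree with $\lambda$ outside $V$. It is *thin* if it has fewer than $\theta2^{|V|}$ members. For fixed $\tau$ and $V$, the thin fibres cover at most a fraction $\theta$ of $\{0,1\}^\Pi$. Fibres in $H_\tau$ are defined in the same way.

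For a pattern $\tau$, let $U$ be the set of zones that occur in $I$, and let $W$ be the set of levels that do not occur in $I$. Thus $|U|\le d$ and $|W|\ge k-d$. Put $V_0=([k]\setminus U)\times[k]$. For every pattern, discard:

- the rows whose $\lambda\in\Lambda_\tau$ has a thin $V_0$-fibre;
- the rows whose $\lambda\in\Lambda_\tau$ has a thin $(Z\times W)$-fibre for some $Z$ with $[k]\setminus U\subseteq Z\subseteq[k]$;
- the columns whose $\eta\in H_\tau$ has a thin $V_0$-fibre.

The sets $\Lambda_\tau$ and $H_\tau$ are not updated. In all three steps we have discarded rows of measure at most $2^{-d}+(2^d+1)M\theta$ and columns of measure at most $3M\theta$. By (4), both are at most $2^{1-d}$.

Suppose that an aligned pair $(\lambda,p)$, $(\eta,x)$ remains. Let $(I,\alpha)$ be the core of the piece containing $p$, let $s=z(\lambda,\eta)_I$, and let $\tau=(I,\alpha,s)$. Then $\lambda\in\Lambda_\tau$ and $\eta\in H_\tau$, and none of their fibres listed above is thin.

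*A colliding pair.* The $V_0$-fibre of $\lambda$ has density at least $2^{-k/4}$. So there are at most $k/4$ zones outside $U$ in which it takes at most half of the $2^k$ possible strings. The same holds for the fibre of $\eta$.

Since $k-d>k/2$, in some zone $i\notin U$ both fibres take more than half of the strings. They therefore have members $\lambda'$ and $\eta'$ with $\lambda'_i=\eta'_i$. The zones in $U$ are unchanged, so $z(\lambda',\eta')_I=s$. Now apply (∗).

*A separated pair.* Let $Z$ consist of the zones outside $U$ and the zones $i\in U$ with $\lambda_i=\eta_i$. Consider all ways of resetting $\lambda$ on $Z\times W$. The fraction that agree with $\eta$ on $\{i\}\times W$ for some $i\in Z$ is at most $k2^{d-k}<\theta$. So the $(Z\times W)$-fibre of $\lambda$ has a member $\lambda'$ that differs from $\eta$ in every zone of $Z$. In the other zones, $\lambda'_i=\lambda_i\ne\eta_i$. Hence $(\lambda',\eta)$ is separated.

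It remains to check the entries of $z$ on $I$. Zones in $U\setminus Z$ are unchanged. In a zone of $U\cap Z$, all entries of $z(\lambda,\eta)$ were zero. The new first difference is at a level in $W$, so it is outside $I$. Thus $z(\lambda',\eta)_I=s$, and (∗) applies again. □

*Proof of Proposition 5* Suppose that a list has length at most $2^{d-2}$. Process its rectangles in order. Restrict each to the rows and columns not yet discarded, apply Claim 5.2, and discard the resulting rows and columns permanently.

We show by induction that no surviving aligned pair lies in a processed rectangle. If one survived in the current rectangle, then that rectangle, restricted as above, would contain aligned pairs of both types. By induction, neither pair lies in an earlier rectangle. Both would receive the same label, which is impossible.

At the end, at least half of the rows and half of the columns survive. For some $\lambda$, at least half of the vectors $p$ survive. They form a spread family with empty core, since $2q^{-|J|}\le(2/q)^{|J|}$ for nonempty $J$.

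Apply Claim 5.1 with $z=z(\lambda,\eta)$ for each $\eta$. All but a fraction $\theta<\frac12$ of the columns are aligned with a surviving row. So some aligned pair survives. It lies in no rectangle of the list, a contradiction. □

## 7. Size of the branch and bound tree

**Proposition 6** *Consider the network of section 3, with models and trees as defined in section 2.2.*

1. *Every model of size $S$ has a price list for which the number of leaves $T$ of every tree satisfies (1). The prices are positive, increase with the diameter and have polynomial encoding length.*
2. *Some model of size $k^{O(1)}$ has a tree with $2^{O(k\log k)}$ leaves for every price list.*
3. *For rational prices, an optimal design can be found in polynomial time.*

*Proof* Among the price lists of Proposition 3, take one whose smallest tree is largest, and let that tree have $T$ leaves. If some list has no tree, there is nothing to prove. Propositions 4 and 5 give

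$$1+2\log(2T)\log(2S+1)>d-2>\frac{k}{32\log k}-3,$$

which is (1).

For the second part, write the $k$ models of Proposition 2 side by side. They share no variables, so their LP values add. Attach a copy of the tree for the second zone to each leaf of the tree for the first, and continue through the zones. This gives $(k^{O(1)})^k$ leaves. For the third part, solve the zones separately. □

Table 2 collects the consequences, using $k=\Theta(N^{1/4})$.

**Table 2.** Model size and number of leaves for the worst price list.

| Model | Size | Leaves |
|---|---|---|
| One zone, section 4 | $N^{O(1)}$ | at most $N^{O(1)}$ |
| Whole network, zone models side by side | $N^{O(1)}$ | at most $2^{O(N^{1/4}\log N)}$ |
| Whole network, any model, including models 1–4 of [3] | $N^{O(1)}$ | at least $2^{\Omega(N^{1/4}/\log^2N)}$ |
| Whole network, any model | at most $2^{N^{1/8}}$ | at least $2^{\Omega(N^{1/8}/\log N)}$ |

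## 8. Conclusion

We studied how far the ILP models of [3] can be improved. On the networks constructed here, no price-independent 0–1 model of polynomial size guarantees a polynomial branch and bound tree. This holds although the networks have no pumps, every tank has the same cost, and each zone alone has such a model. A model that mixes the zones can gain at most logarithmic factors in the exponent over one that lists them separately.

The result is asymptotic and concerns exact optimality. The networks have many diameters and very unequal link lengths, and competing designs differ only slightly in cost. The bound therefore says nothing about the test networks of [3], or about solving to a fixed tolerance. It also does not cover cuts, presolve steps or general disjunctions generated from the prices. A polynomial guarantee has to use some step outside the framework of section 2.2. For our networks, solving the zones separately is enough. We leave open whether a similar bound holds with a fixed number of commercial diameters.
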